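# Cell-type-specific chain motifs limit the accuracy of finite latent models in driven Gaussian recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain motifs couple the mean activity of a neural population to its internal variability. Zhang, Yu, Tao and Shao describe this coupling with $2P$ latent variables for $P$ populations, after discarding the independent part of the connectivity, whose strength we call $g$. Could another reduced model do better? We answer this question for their Gaussian networks of shifted-tanh units at infinite size, started from zero and driven for a fixed time by bounded population-wide inputs. We compare all locally Lipschitz latent differential equations by their worst-case error in the population rates. As $g\to0$, the $2P$-variable reduction has error $O(g^2)$. If the incoming connectivity patterns are linearly independent, fewer variables leave an error of order one. If any chain motif is present, no fixed number of variables attains $o(g^2)$. Without incoming patterns, in contrast, $2P$ variables attain $O(g^4)$. At fixed $g>0$, the number of variables needed for error $\varepsilon\to0$ is $\exp\Theta\big(\sqrt{\log(P+1)\log(1/\varepsilon)}\big)$, with absolute constants in the exponent.

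## I. Introduction

Cortical synapses that share a neuron are correlated, and chain motifs are one such correlation. In linear networks, they shape the population transfer function [2] and create outlying eigenvalues [3]. For nonlinear networks, low-dimensional mean-field equations are available for low-rank connectivity [4,5] and for heterogeneous degrees [6].

Zhang et al. [1] extended this approach to motifs that depend on cell type. They write the connectivity as a matrix of rank $2P$ plus an independent residual, drop the residual, and obtain equations for $P$ means and $P$ variability coordinates. This leaves open whether the count can be lowered, since one of their networks has four latent variables but only three outliers. It also leaves open whether a few more variables could recover the effect of the residual.

Existing theories do not decide these questions. Dynamical mean-field theory keeps the residual through two-time correlations [7], as does its recent extension to several motif families [8]. Finite Krylov truncations have been used to forecast single neurons in stationary chaos [9]. These works construct particular descriptions and do not exclude smaller ones. In control theory, Fliess's Lie rank characterizes exact local realizations [10], signatures give approximate realizations [11,12], and linear widths of reachable sets have been estimated for bilinear systems [13]. We know of no earlier bound on the error of arbitrary nonlinear latent models of these networks.

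Here we prove such bounds for Gaussian networks at infinite size, with zero initial state, a fixed time horizon and worst-case bounded inputs. For a weak residual, Theorem 1 shows that the reduction of [1] has the smallest possible dimension when the incoming patterns are linearly independent. It also has the best possible order of error when a chain motif is present. For a fixed positive residual, Theorem 2 determines the best error of $d$ variables, as $d\to\infty$, up to absolute constants in the exponent.

The lower bounds combine the Lie–Hankel matrix of [10] with the Borsuk–Ulam method for nonlinear widths [14]. The idea that wide random networks store iterated integrals of their input appears in work on signature kernels [15]. Our additional ingredients are explicit orthogonal activity patterns that uniform inputs can write and read, and an error bound that remains effective for exponentially many patterns.

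Section II defines the models, and Sec. III relates them. Sections IV and V treat weak and fixed residual disorder. The appendices contain the technical proofs.

## II. Models

### A. Neural circuit model

There are $P$ populations, of sizes $N_p$ with $N_p/N\to\alpha_p>0$. Neuron $i$ in population $p$ obeys

$$
\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)+h_p(t),\qquad x_i(0)=0, \tag{1}
$$

where $\phi(x)=b+\tanh(x-\theta)$ with any real $b,\theta$. An input is *admissible* if it is a measurable map $h:[0,T]\to[-1,1]^P$. For $i\in p$ and $j\in q$,

$$
J_{ij}=\frac{u_i^{(q)}+n_j^{(p)}}{N_q}+g\,\frac{\gamma_{pq}}{\sqrt{N_q}}\,\chi_{ij},\qquad \gamma_{pq}>0. \tag{2}
$$

The $\chi_{ij}$ are independent standard normals. The loadings $(u_i^{(s)},n_i^{(s)})_{s\le P}$ are independent of $\chi$ and independent across neurons. They have a jointly Gaussian law that depends only on the population, and the incoming patterns $u^{(s)}$ are centered.

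Let $u_q^{(s)},n_q^{(s)}$ be the loadings of a typical neuron of population $q$, and put

$$
A_{pq}=\mathbb E\,n_q^{(p)},\qquad B_{pqs}=\mathbb E[n_q^{(p)}u_q^{(s)}],\qquad (\Sigma_q)_{ss'}=\mathbb E[u_q^{(s)}u_q^{(s')}].
$$

The general construction in Sec. III A of [1] has the form (2), after population fractions are absorbed into the loadings. In the notation of [1],

$$
B_{pqs}=\alpha_q\alpha_sN\sigma_{pq}\sigma_{qs}\tau_{pqs},\qquad (\Sigma_q)_{ss'}=\delta_{ss'}\alpha_s^2N\sigma_{qs}^2\sum_p|\tau_{pqs}|,
$$

and $g\gamma_{pq}=\sqrt{\alpha_q}\,c_{pq}\sigma_{pq}$. We let $N\to\infty$ with $g$, $\gamma$ and the loading laws fixed. This keeps the latent equations of [1] fixed.

Define the *relay rank*

$$
\nu=\max_q\operatorname{rank}\Sigma_q .
$$

In the construction of [1], it is the largest number of source types whose chain motifs pass through a single intermediate type. Any nonzero $B_{pqs}$ forces $\nu\ge1$.

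### B. Latent models

The population rates $N_p^{-1}\sum_{i\in p}\phi(x_i(t))$ converge in probability to deterministic limits $r_p(t)$, uniformly in $t$ and in admissible $h$ (Appendix A). A *latent model of dimension $d$* is a system

$$
\dot z=F(z,h),\qquad z(0)=z_0\in\mathbb R^d,\qquad \hat r=H(z).
$$

We require only that $F$ be locally Lipschitz and that solutions exist on $[0,T]$ for admissible inputs. The readout $H$ is arbitrary, and the model may depend on all network parameters, including $g$. A clock counts as one variable. The best attainable error is

$$
\varepsilon_d(g)=\inf_{F,H,z_0}\ \sup_{h,\;t\le T}\ \sum_p|r_p(t)-\hat r_p(t)|. \tag{3}
$$

Our lower bounds hold even if only the summed rate $y=\sum_pr_p$ is to be predicted. By uniform convergence, the analogue of (3) for a finite network tends to $\varepsilon_d(g)$ in probability, even when the model is fitted to the sampled connectivity.

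Throughout, $Q=P+1$. Constants $C$ may depend on the fixed parameters and may change between lines.

## III. Relationship between full-rank circuits and latent models

### A. Mean-field dynamics

Take a probability space $\Omega$ generated by countably many independent standard normals, and let $\mathcal G$ be their closed linear span. Use finitely many of them to realize the loadings, and divide the rest into $P^2$ infinite families. Let $G_{pq}$ be a linear isometry from the separable space $L^2(\Omega)$ into the closed span of family $(p,q)$. Thus $G_{pq}a$ is a centered Gaussian variable of variance $\mathbb Ea^2$, independent of the loadings.

The state space is $\mathcal H=(\mathbb R\oplus\mathcal G)^P$, with inner product $(\xi,\xi')=\sum_p\mathbb E[\xi_p\xi'_p]$. Population $q$ acts on the network through the bounded operator $\mathcal J_q:L^2(\Omega)\to\mathcal H$ given by

$$
(\mathcal J_qa)_p=u_p^{(q)}\,\mathbb Ea+\mathbb E[n_q^{(p)}a]+g\gamma_{pq}G_{pq}a. \tag{4}
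$$

Let $f_p\in\mathcal H$ equal $1$ in component $p$ and $0$ elsewhere. The limit of (1) is

$$
\dot x=f_0(x)+\sum_ph_pf_p,\qquad f_0(x)=-x+\sum_q\mathcal J_q\phi(x_q),\qquad r_p=\mathbb E\phi(x_p), \tag{5}
$$

with $x(0)=0$.

To recover the variables of [1], define the filtered rate $\bar\phi_q(t)=\int_0^te^{-(t-t')}\phi(x_q(t'))\,dt'$ and its mean $\kappa_q=\mathbb E\bar\phi_q$. Then

$$
x_p=K_p+\sum_su_p^{(s)}\kappa_s+\zeta_p,\qquad \zeta_p=g\sum_q\gamma_{pq}G_{pq}\bar\phi_q .
$$

Gaussian integration by parts gives

$$
\dot\kappa_p=-\kappa_p+\langle\phi\rangle_p,\qquad
\dot K_p=-K_p+\sum_q\Big[A_{pq}\langle\phi\rangle_q+\sum_sB_{pqs}\kappa_s\langle\phi'\rangle_q\Big]+h_p. \tag{6}
$$

Here $\langle\cdot\rangle_p$ is the Gaussian average with mean $K_p$ and variance

$$
\Delta_p=\kappa^\top\Sigma_p\kappa+g^2\sum_q\gamma_{pq}^2\,\mathbb E\bar\phi_q^{\,2}. \tag{7}
$$

The reduction of [1] is (6) with the last term of (7) omitted. It is exact at $g=0$.

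### B. Writing and reading activity patterns

Set $h_0\equiv1$. For a word $w=w_1\cdots w_j$ in the letters $0,\dots,P$, define

$$
S_w(t)=\int_{0<t_1<\dots<t_j<t}h_{w_1}(t_1)\cdots h_{w_j}(t_j)\,dt_1\cdots dt_j,\qquad S_\emptyset=1.
$$

The formal series $\sum_wS_ww$ is the *signature* of the input. Signatures multiply when inputs are concatenated.

Call a scalar response $y$ *regular*, with coefficients $c$ and constant $C_0\ge1$, if for every $k\ge1$ and every admissible input,

$$
\max_{|w|\le k}|c(w)|\le\Lambda_k,\qquad \Big|y(t)-\sum_{|w|\le k}c(w)S_w(t)\Big|\le\Lambda_kt^{k+1},\qquad \Lambda_k=(C_0k)^{3k}. \tag{8}
$$

Let $L_a$ be differentiation along $f_a$, let $L_w=L_{w_1}\cdots L_{w_j}$, and let $\Psi(x)=\sum_p\mathbb E\phi(x_p)$.

**Lemma 1.** *The summed rate $y^g$ is regular, with coefficients $c^g(w)=L_w\Psi(0)$. For $g\ne0$, the response $(y^g-y^0)/g^2$ is regular, with coefficients $(c^g-c^0)/g^2$. In both cases $C_0$ is uniform for bounded $g$.*

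The proof is in Appendix A.

A *polynomial* is a finite linear combination $X=\sum X_ww$ of words, with norm $\|X\|_1=\sum|X_w|$. We extend $c$ and $L$ linearly. A *Lie polynomial* is a combination of letters and their iterated commutators. It acts as a vector field on $\mathcal H$, through $[X,X']=DX'\,X-DX\,X'$. We say that it *writes* the pattern $X(0)\in\mathcal H$.

**Lemma 2.** *The following polynomials exist and do not depend on $g$.*

*(a) For each $q$ and $i\ge0$, a Lie polynomial $V_{q,i}$ of degree at most $i+2$ and norm at most $C^{i+1}$ such that, for all Lie polynomials $X_1,\dots,X_i$,*

$$
[X_1,[\dots,[X_i,V_{q,i}]\dots]](0)=\mathcal J_q\big(X_1(0)_q\cdots X_i(0)_q\big). \tag{9}
$$

*(b) A polynomial $W$ of degree at most three such that, for all Lie polynomials $X,X'$,*

$$
c^g(XX'W)=\big(X(0),X'(0)\big). \tag{10}
$$

*Proof.* Put $v=\tanh(x-\theta)$ and $\varphi_i=(1-v^2)v^i$. Then $\varphi_0=\phi'$ and

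$$
\varphi_{i+1}=\frac{i\varphi_{i-1}-\varphi_i'}{i+2}.
$$

By induction, $\varphi_i$ is a combination of $\phi',\dots,\phi^{(i+1)}$ whose absolute coefficients sum to at most one. With $v_0=\tanh(-\theta)$, the function

$$
\psi_i(x)=\frac{(1-v^2)(v-v_0)^i}{i!\,(1-v_0^2)^{i+1}}=\frac{x^i}{i!}+O(x^{i+1})
$$

is therefore such a combination, with sum at most $C^{i+1}$.

We have $[f_q,f_0]+f_q=\mathcal J_q\phi'(x_q)$, and each further bracket with $f_q$ differentiates $\phi$ once more. Hence the field $\mathcal J_q\psi_i(x_q)$ comes from a Lie polynomial $V_{q,i}$ of the stated degree and norm. Its Taylor expansion at zero begins with $\mathcal J_q(x_q^i)/i!$. If a field vanishes at zero, bracketing with $X$ differentiates its leading term along $X(0)$ and otherwise contributes only terms of higher order. Doing this $i$ times gives (9).

Similarly, $L_p^j\Psi=\mathbb E\phi^{(j)}(x_p)$ for $j\ge1$. So there is a $W$ with

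$$
L_W\Psi=\sum_p\mathbb E\psi_2(x_p)=\tfrac12\|x\|^2+O(\|x\|^3).
$$

Applying $L_XL_{X'}$ at zero gives (10). ∎

The letters $1,\dots,P$ write the constant patterns $f_p$. Subtracting a combination of them from $V_{s,0}$ gives a Lie polynomial of degree two, independent of $g$, that writes the pattern

$$
e^{(s)}_p=u_p^{(s)}+g\gamma_{ps}G_{ps}1. \tag{11}
$$

### C. From independent patterns to latent variables

**Lemma 3.** *Let $y$ be regular with constant $C_0$. Let $X_1,\dots,X_D$ be Lie polynomials and $R_1,\dots,R_D$ be polynomials, all of degree at most $\ell$ and norm at most one. Suppose that*

$$
\big|\det\big(c(X_iR_j)\big)_{i,j}\big|\ge s^D,\qquad 0<s\le1.
$$

*(a) If $d<D$, every $d$-dimensional latent model of $y$ has error at least a positive number that depends only on $P,T,C_0,\ell,D,s$.*

*(b) If $d\le D/2$, $s\ge\ell^{-C_0\ell}$ and $\ell\ge\ell_0(P,T,C_0)$, the error is at least $(2Q)^{-11\ell^2}$.*

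The proof is in Appendix B. It finds two input histories that lead to the same latent state but that a common later input distinguishes. We always take $R_j=X_jW$, up to normalization. By (10), the matrix $c^g(X_iR_j)$ is then the Gram matrix of the written patterns.

## IV. Optimality of the mean–variability reduction at weak disorder

### A. General cell-type-specific motifs

**Theorem 1.** *Consider the network (1)–(2) and the error (3), with all parameters fixed except $g\in[0,1]$. There is a constant $C$ with the following properties.*

*(i) The $2P$-variable reduction of [1] has error at most $Cg^2$.*

*(ii) If $\sum_q\Sigma_q$ is nonsingular, then $\varepsilon_{2P-1}(g)\ge1/C$.*

*(iii) If $\nu\ge1$, in particular if some $B_{pqs}\ne0$, then for every $d\ge2P$,*

$$
e^{-Cd^{2/\nu}}\le\liminf_{g\to0}\frac{\varepsilon_d(g)}{g^2}\le\limsup_{g\to0}\frac{\varepsilon_d(g)}{g^2}\le Ce^{-d^{1/(2\nu)}/C}.
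$$

*(iv) If $\nu=0$, then $\varepsilon_{2P}(g)\le Cg^4$.*

Thus, in the presence of chain motifs, a fixed number of extra variables can improve only the coefficient of $g^2$. Reducing that coefficient to a small $\delta$ takes between $(\log1/\delta)^{\nu/2}$ and $(\log1/\delta)^{2\nu}$ variables, up to constant factors.

*Proof.* The upper bounds are proved in Appendix C 1.

For (ii), use the $2P$ patterns $f_p$ and $e^{(s)}$. Their Gram matrix is block diagonal. One block is the identity, and the other is $\sum_q\Sigma_q$ plus a nonnegative diagonal matrix. Its determinant is bounded below uniformly in $g$, so Lemmas 1 and 3(a) apply.

For (iii), choose $q$ with $\operatorname{rank}\Sigma_q=\nu$. By (11), there are $\nu$ fixed linear combinations of the $e^{(s)}$ whose $q$-components form a vector $\eta+g\eta'$. Here $\eta$ is standard normal in $\mathbb R^\nu$ and linear in the loadings. The vector $\eta'$ is centered Gaussian and independent of the loadings.

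Let $H_\alpha$ be the orthonormal Hermite polynomials in $\nu$ variables with $2\le|\alpha|\le j$. Apply (9) to each of their monomials. This gives Lie polynomials $X_\alpha$, independent of $g$, of degree at most $3j+2$ and norm $e^{O(j\log j)}$, with

$$
X_\alpha(0)=\mathcal J_qH_\alpha(\eta+g\eta').
$$

The numbers $\mathbb EH_\alpha(\eta+g\eta')$ and $\mathbb E[n_q^{(p)}H_\alpha(\eta+g\eta')]$ are even polynomials in $g$. They vanish at $g=0$, because $H_\alpha(\eta)$ is orthogonal to $\mathbb R\oplus\mathcal G$. By (4), for fixed $j$,

$$
X_\alpha(0)_p=g\gamma_{pq}G_{pq}H_\alpha(\eta)+O(g^2).
$$

Equation (10) now gives

$$
\lim_{g\to0}\frac{(c^g-c^0)(X_\alpha X_{\alpha'}W)}{g^2}=\delta_{\alpha\alpha'}\sum_p\gamma_{pq}^2. \tag{12}
$$

There are $D=\binom{j+\nu}{\nu}-\nu-1$ indices $\alpha$. Choose $j\le Cd^{1/\nu}$ such that $D\ge2(d+2P)$ and $\ell=3j+5\ge\ell_0$. After normalizing the polynomials, (12) gives $s\ge e^{-O(\ell\log\ell)}$ for all sufficiently small $g$. We may enlarge $C_0$, independently of $j$, so that Lemma 3(b) applies. Every model of $(y^g-y^0)/g^2$ with $d+2P$ variables therefore has error at least $e^{-Cd^{2/\nu}}$.

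Finally, take a $d$-variable model of $y^g$ with error $\varepsilon$. Running it beside the exact $2P$-variable model of $y^0$ gives a model of $(y^g-y^0)/g^2$ with error $\varepsilon/g^2$. Hence $\varepsilon/g^2\ge e^{-Cd^{2/\nu}}$. ∎

The proof identifies the mechanism. An incoming pattern spreads the neurons of the relay population along their transfer function, which creates activity in every Hermite mode of that pattern. The low-rank connectivity transmits only the modes of degree zero and one. The residual transmits all the others, at the same order in $g$ and into mutually orthogonal directions.

### B. Two-population EI networks

For the EI network with end-neuron-specific motifs, Ref. [1] finds three eigenvalue outliers and four latent variables. It suggests that the mismatch may come from the non-uniqueness of the matrix decomposition.

In that network, each $\Sigma_q$ is diagonal with entries proportional to $|\tau_E|+|\tau_I|$. Theorem 1(ii) therefore applies whenever either motif strength is nonzero. No three-variable model reproduces the driven population rates, even at $g=0$, so no other decomposition can remove the fourth variable. Since $\nu=2$, part (iii) also shows that the coefficient of $g^2$ in the error decays at most exponentially with $d$.

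The homogeneous EI network of [1] uses a single incoming pattern for both source types. It fails the hypothesis of (ii), in agreement with its smaller reduction. Part (iii) still applies to it, with $\nu=1$, when $\tau\ne0$.

## V. Latent dimension at fixed disorder

When $g$ is fixed, patterns can pass through the residual repeatedly. The number of independent patterns then grows exponentially with the number of passages.

**Theorem 2.** *Fix the parameters of (1)–(2) with $g>0$, and fix $T>0$. For all sufficiently large $d$,*

$$
\exp\Big(-\frac{800\,(\log d)^2}{\log(P+1)}\Big)\le\varepsilon_d(g)\le\exp\Big(-\frac{(\log d)^2}{5\log(P+1)}\Big).
$$

The number of variables needed for error $\varepsilon$ thus exceeds every power of $\log(1/\varepsilon)$ and is smaller than every power of $1/\varepsilon$. The motif strengths, which may be zero, affect only how large $d$ must be.

*Proof.* The upper bound is proved in Appendix C 2.

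For the lower bound, put $e=e^{(1)}$. Each $e_q$ is a centered Gaussian variable with positive variance. Let $\mathcal E\subset\mathcal G$ be the subspace orthogonal to all loadings and to all $G_{pq}1$. Its elements are jointly independent of the loadings and of $e$. Moreover, $G_{pq}a\in\mathcal E$ whenever $\mathbb Ea=0$.

By (9), a Lie polynomial of degree at most five writes $\mathcal J_1e_1$. Subtracting constants leaves the pattern $\xi^0_p=g\gamma_{p1}G_{p1}e_1$. It lies in $\mathcal E^P$, and none of its components is zero.

For $q\le P$ and $\iota\in\{0,1\}$, define

$$
\mathsf M_{q\iota}\xi=\mathcal J_q(e_q^{\iota}\,\xi_q).
$$

For $\xi\in\mathcal E^P$, the first two terms of (4) vanish by independence. Hence $\mathsf M_{q\iota}\xi\in\mathcal E^P$, and for $\xi,\xi'\in\mathcal E^P$,

$$
\mathbb E\big[(\mathsf M_{q\iota}\xi)_p(\mathsf M_{q'\iota'}\xi')_p\big]=\delta_{qq'}\delta_{\iota\iota'}\,g^2\gamma_{pq}^2\,(\mathbb Ee_q^2)^{\iota}\,\mathbb E[\xi_q\xi'_q]. \tag{13}
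$$

Apply all sequences of $m$ such operators to $\xi^0$. By induction on (13), the resulting $D=(2P)^m$ patterns are pairwise orthogonal in every component, and their norms are at least $C^{-m-1}$.

By (9), each application increases the degree of the writing polynomial by at most six and multiplies its norm by at most a constant. Including $W$, we can therefore use Lemma 3(b) with $\ell=6m+8$ and $s=e^{-O(m)}$.

Take the least $m$ with $(2P)^m\ge2d$. Since $2P\ge Q$ and $2Q\le Q^2$,

$$
\log\frac1{\varepsilon_d(g)}\le11(6m+8)^2\log(2Q)\le(792+o(1))\frac{(\log d)^2}{\log Q}.\qquad\blacksquare
$$

## VI. Discussion

Suppose that the incoming patterns are linearly independent. As $g\to0$, the best error is then of order one with fewer than $2P$ variables, and of order $g^2$ with any fixed number from $2P$ onward. The mean–variability equations of [1] are thus a smallest model that attains the best order available. The obstruction at order $g^2$ comes from the heterogeneity of incoming weights. Chain motifs necessarily bring this heterogeneity, and purely convergent motifs would have the same effect.

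The bounds concern time-dependent responses. At a fixed point, $\mathbb E\bar\phi_q^{\,2}=\langle\phi^2\rangle_q$ and Eqs. (6)–(7) close, as in [4]. The distinguishing inputs switch rapidly, so slow or typical stimuli may need fewer variables. The initial state is zero, which is an equilibrium when $\phi(0)=0$. We have not treated trials that begin in a heterogeneous steady state, or the V1 model of [1], which contains an additional symmetric connectivity term.

The estimates are asymptotic, with $N\to\infty$ taken first, and their constants are not intended as numerical predictions. The exact exponent in Theorem 1(iii) and the leading constant in Theorem 2 remain open.

## Appendix A: Mean-field limit and response expansion

### 1. Convergence

We use the standard Gaussian conditioning method [16]. Give $\mathbb R^N$ the squared norm $\sum_pN_p^{-1}\sum_{i\in p}x_i^2$. With probability tending to one, the low-rank part of $J$ and all residual blocks have bounded operator norm. Equations (1) and (5) then have uniformly Lipschitz right-hand sides. For both, the Euler scheme with step $\delta$, with the input integrated exactly, has error $O(\delta)$.

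Fix $h$ and $\delta$. The scheme forms finitely many products of a normalized residual block with a previously computed vector. We claim that, within each population, the joint empirical law of the loadings and all computed vectors converges to the law of their counterparts in (5). The convergence is in probability, in the 2-Wasserstein distance. Coordinatewise Lipschitz maps and the two low-rank terms preserve this property, so we induct over the products.

Consider a new argument $a$ of block $(p,q)$. If its limit is a linear combination of the limits of that block's earlier arguments, replace $a$ by the same combination. This changes the product by $o(1)$ and requires no new product. We may thus assume that the limiting Gram matrix of the arguments is invertible.

Split $a=a^\parallel+a^\perp$ relative to the span of the earlier arguments, and condition on everything computed so far. The image of $a^\parallel$ is a combination of earlier products with convergent coefficients. The image of $a^\perp$ has independent centered Gaussian entries of variance $N_q^{-1}\sum_j(a_j^\perp)^2$. The variable $G_{pq}a$ decomposes in the same way, so the law of large numbers completes the induction.

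Letting $\delta\to0$ proves convergence for each $h$, uniformly in $t$. By Grönwall's inequality, both responses are uniformly Lipschitz functions of the primitive $t\mapsto\int_0^th$ in the supremum norm. These primitives form a compact set, so the convergence is uniform in $h$.

### 2. Proof of Lemma 1

For $\xi\in\mathbb R\oplus\mathcal G$, Gaussian moments satisfy $\|\xi\|_{L^{2j}}\le\sqrt{2j}\,\|\xi\|_{L^2}$. Cauchy's estimate in a strip gives $\|\phi^{(j)}\|_\infty\le C^jj!$ for $j\ge1$. By Taylor's theorem and Hölder's inequality, $\phi$ is therefore a smooth map from $\mathbb R\oplus\mathcal G$ to $L^2(\Omega)$, with $j$th derivative bounded by $(Cj)^{3j/2}$.

Treat $g$ as a bounded state variable with $\dot g=0$. Since $\dot x+x$ is bounded, every sufficiently large ball in $\mathcal H$ is forward invariant. Let $|w|=k\ge1$ and $i\le2$. The derivative $D^iL_w\Psi$ is a sum of at most $k!(k+1)^2$ terms. Each term has $k+1$ factors, which carry $k+i$ derivatives in total. On any such ball it follows that

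$$
\|D^iL_w\Psi\|\le(Ck)^{3k}. \tag{A1}
$$

The same bound holds with $\Psi$ replaced by the identity map of $\mathcal H$.

Iterating the fundamental theorem of calculus gives

$$
\Psi(x(t))=\sum_{|w|\le k}S_w(t)L_w\Psi(x(0))+\sum_{|w|=k+1}\int_{0<t_1<\dots<t_{k+1}<t}L_w\Psi(x(t_1))\prod_jh_{w_j}(t_j)\,dt_j. \tag{A2}
$$

Together with (A1), this proves (8) for $y^g$.

The symmetry $\chi\mapsto-\chi$ shows that $y^g$ is even in $g$. The coefficients are also even, because they are determined by the response. Indeed, they are linear combinations of mixed derivatives, at zero durations, of responses to piecewise constant inputs. The remainder in (A2) is therefore even as well.

The derivatives $\partial_gx(t)$ and $\partial_g^2x(t)$ are bounded, by Grönwall's inequality. So (A1) bounds the second $g$-derivative of each coefficient with $|w|\le k$ by $(Ck)^{3k}$, and that of the remainder by $(Ck)^{3k}t^{k+1}$. An even function satisfies $|f(g)-f(0)|\le g^2\sup|f''|/2$. This proves (8) for $(y^g-y^0)/g^2$. ∎

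## Appendix B: Proof of Lemma 3

Put $\lambda=D/(D-d)$ and fix $k\ge2\ell$. Define

$$
M=2\ell(k+1)(2Q)^\ell,\qquad U=2\Lambda_kD^2\,22^{2k},
$$

and let $0<\rho\le\min(1,T)/(10QM)$. We show that the error $\varepsilon$ of any $d$-dimensional model satisfies

$$
\varepsilon\ge\rho^{(2\lambda+1)\ell}\Big(\frac{s}{8^kU}\Big)^{2\lambda}-\Lambda_k(10M\rho)^{k+1}. \tag{B1}
$$

Part (a) follows by fixing $k\ge(2\lambda+1)\ell$ and taking $\rho$ small.

For part (b), we have $\lambda\le2$. Take $k=11\ell$ and $\rho=M^{-2}$. A nonzero determinant forces $D\le2Q^\ell$, so $U=e^{O(\ell\log\ell)}$. The first term of (B1) is then at least $M^{-10\ell}e^{-O(\ell\log\ell)}$, and the second is at most $M^{-11\ell}e^{O(\ell\log\ell)}$. Since $\log M=\ell\log(2Q)+O(\log\ell)$, part (b) follows.

### 1. Polynomial preliminaries

We discard all words longer than $k$. The norm $\|\cdot\|_1$ is submultiplicative, and $|c(Z)|\le\Lambda_k\|Z\|_1$.

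Identify $\mathbb R^Q$ with the linear combinations of letters. For increments $\pi=(\pi_1,\dots,\pi_m)\in(\mathbb R^Q)^m$, set

$$
S(\pi)=e^{\rho\pi_1}\cdots e^{\rho\pi_m}.
$$

This is a polynomial of total degree at most $k$ in $\pi$. Let $\mathcal K=[2,4]\times[-1,1]^P$. Suppose that $\pi$ is within distance $1/2$ of $\mathcal K^m$ in the supremum norm. Then $S(\pi)$ is the signature of the admissible input that holds the values $\pi_{ip}/\pi_{i0}$ for the successive durations $\rho\pi_{i0}$.

*Extrapolation.* A real polynomial $f$ of total degree at most $k'$ satisfies

$$
\sup_{[-1,1]^{Qm}}|f|\le8^{k'}\sup_{\mathcal K^m}|f|. \tag{B2}
$$

To see this, restrict $f$ to a line through the center of $\mathcal K^m$. Chebyshev's inequality says that a polynomial of degree at most $k'$, bounded by one on $[-1,1]$, has absolute value at most $T_{k'}(4)\le8^{k'}$ at the point $4$.

*Interpolation.* For $j\le k$, there are at most $2^j(k+1)$ nodes $t^\alpha\in[0,1]^j$ and weights $\beta_\alpha$ such that

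$$
\partial_1\cdots\partial_jf(0)=\sum_\alpha\beta_\alpha f(t^\alpha),\qquad\sum_\alpha|\beta_\alpha|\le22^k, \tag{B3}
$$

for every $f$ of total degree at most $k$. Indeed, the derivative is the coefficient of $t^j$ in $\sum_{\iota\in\{0,1\}^j}(-1)^{j-|\iota|}f(t\iota)$. Extract this coefficient by Lagrange interpolation at $t=0,1/k,\dots,1$. The absolute coefficients of the $i$th Lagrange polynomial sum to at most $(2k)^k/(i!(k-i)!)$. The total weight is thus at most $2^j(4k)^k/k!\le(8e)^k\le22^k$.

### 2. A nondegenerate input history

Define $\Phi:\mathbb R^{QM}\to\mathbb R^D$ by $\Phi_j(\pi)=c(S(\pi)R_j)$. We first find a point at which $D\Phi$ is nondegenerate, allowing negative durations. We then remove the negative durations by (B2).

For each word $w=w_1\cdots w_j$ with $1\le j\le\ell$, and each node $t\in[0,1]^{j-1}$ of (B3), form the block of increments

$$
(t_1w_1,\dots,t_{j-1}w_{j-1},\ \mathbf 0,\ -t_{j-1}w_{j-1},\dots,-t_1w_1),
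$$

where $\mathbf 0$ is the zero vector. Concatenate all these blocks and pad with zero vectors to obtain $\pi^*\in[-1,1]^{QM}$.

Every block has $S=1$. Hence the derivative of $S$ at $\pi^*$, when the middle increment of one block is varied along $w_j$, equals

$$
\rho\,e^{\rho t_1\operatorname{ad}w_1}\cdots e^{\rho t_{j-1}\operatorname{ad}w_{j-1}}\,w_j .
$$

Its mixed derivative in $t$ at zero is $\rho^j[w]$, where $[w]=[w_1,[w_2,\dots,w_j]\dots]$. By (B3), there is a direction $a^w$ with $\|a^w\|_1\le22^k$ and $DS(\pi^*)a^w=\rho^j[w]$.

The Dynkin–Specht–Wever theorem states that every Lie polynomial satisfies $X=\sum_wX_w[w]/|w|$ [17]. The directions $a_i=\sum_w(X_i)_w\,\rho^{\ell-|w|}a^w/|w|$ therefore satisfy

$$
\|a_i\|_1\le22^k,\qquad DS(\pi^*)a_i=\rho^\ell X_i .
$$

Let $\mathsf V$ be the matrix with columns $a_i$. By hypothesis, $|\det(D\Phi(\pi^*)\mathsf V)|\ge(\rho^\ell s)^D$. This determinant is a polynomial of degree at most $kD$ in $\pi$. So (B2) gives a point $\pi^\circ\in\mathcal K^M$ with

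$$
|\det(D\Phi(\pi^\circ)\mathsf V)|\ge\beta^D,\qquad\beta=8^{-k}\rho^\ell s. \tag{B4}
$$

### 3. Two histories with the same latent state

For $v\in\mathbb R^D$ with $|v|\le1/U$, we have $\|\mathsf Vv\|_1\le\sqrt D\,22^k|v|\le1/2$. Thus $\pi^\circ+\mathsf Vv$ describes an admissible input. At these points, for $i=1,2$,

$$
\|D^iS(\pi)[a,\dots,a]\|_1\le e^{4.5QM\rho}(\rho\|a\|_1)^i\le2\|a\|_1^i .
$$

It follows that the first two derivatives of $v\mapsto\Phi(\pi^\circ+\mathsf Vv)$ have norm at most $U$.

Let $\mu$ be the $(d+1)$th largest singular value of $D\Phi(\pi^\circ)\mathsf V$. By (B4), $U^d\mu^{D-d}\ge\beta^D$. Hence $\mu\ge U\delta$, where $\delta=(\beta/U)^\lambda\le1/U$.

Consider the sphere of radius $\delta$ in the span of the first $d+1$ right singular vectors, and put $\pi^\pm=\pi^\circ\pm\mathsf Vv$. For every $v$ on this sphere, Taylor's theorem gives

$$
|\Phi(\pi^+)-\Phi(\pi^-)|\ge2\mu\delta-U\delta^2\ge U\delta^2. \tag{B5}
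$$

The latent state at the end of the input $\pi^+$ is a continuous map from this $d$-dimensional sphere to $\mathbb R^d$. By the Borsuk–Ulam theorem, there is a $v$ for which $\pi^+$ and $\pi^-$ lead to the same latent state. Fix this $v$, and put $Z=S(\pi^+)-S(\pi^-)$.

### 4. Distinguishing the histories

Follow either history by the input described by any $\omega\in\mathcal K^\ell$. The total duration is at most $10M\rho\le T$, and the model gives the same final output in both cases. By (8),

$$
|c(ZS(\omega))|\le2\varepsilon',\qquad\varepsilon'=\varepsilon+\Lambda_k(10M\rho)^{k+1}.
$$

By (B2), the left side is at most $2\cdot8^k\varepsilon'$ on $[-1,1]^{Q\ell}$. For a word $w$ of length $j\le\ell$, apply (B3) to $t\mapsto c(Ze^{\rho t_1w_1}\cdots e^{\rho t_jw_j})$. This gives

$$
\rho^j|c(Zw)|\le2\cdot176^k\varepsilon' .
$$

Since $\|R_i\|_1\le1$ for every $i$,

$$
|\Phi(\pi^+)-\Phi(\pi^-)|\le2\sqrt D\,176^k\rho^{-\ell}\varepsilon'\le U\rho^{-\ell}\varepsilon'.
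$$

Comparison with (B5) yields $\varepsilon'\ge\rho^\ell\delta^2$, which is (B1). ∎

## Appendix C: Latent models attaining the upper bounds

### 1. Weak disorder

The averages $\langle\phi\rangle$ and $\langle\phi'\rangle$ are Lipschitz in the mean and the variance, because $\partial_\Delta\langle f\rangle=\langle f''\rangle/2$. The variables $\kappa_q$ and $\bar\phi_q$ are bounded. By Grönwall's inequality, a uniform error $\delta$ in the last term of (7) therefore changes $K$, $\kappa$ and $r$ by $O(\delta)$. Dropping that term proves Theorem 1(i).

If $\nu=0$, then $x_q=K_q+\zeta_q$ has variance $O(g^2)$. Hence $\mathbb E\bar\phi_q^{\,2}-\kappa_q^2=\operatorname{Var}\bar\phi_q=O(g^2)$. Replacing $\mathbb E\bar\phi_q^{\,2}$ by $\kappa_q^2$ in (7) proves (iv).

For (iii), write $u_q\cdot\kappa=\sum_su_q^{(s)}\kappa_s$. Let $\Pi_j$ be the orthogonal projection onto polynomials of degree at most $j$ in $u_q$. Add to (6) the variables $\hat\phi_q\in\operatorname{range}\Pi_j$, with

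$$
\frac{d\hat\phi_q}{dt}=-\hat\phi_q+\Pi_j\,\phi(K_q+u_q\cdot\kappa),\qquad\hat\phi_q(0)=0,
$$

and use $\mathbb E\hat\phi_q^{\,2}$ in (7). This model has at most $2P+P\binom{j+\nu}{\nu}$ variables. Since $\|\hat\phi_q\|_{L^2}\le\|\phi\|_\infty$, its $K$ and $\kappa$ are within $O(g^2)$ of the true ones, uniformly in $j$.

Let $\phi_q^\circ$ be the filtered version of $\phi(K_q+u_q\cdot\kappa)$ along the true trajectory. Then $\|\hat\phi_q-\Pi_j\phi_q^\circ\|_{L^2}=O(g^2)$. The process $\zeta_q$ is centered, independent of $u_q$, and has variance $O(g^2)$. Taylor's theorem thus gives $\mathbb E\bar\phi_q^{\,2}=\mathbb E(\phi_q^\circ)^2+O(g^2)$.

It remains to bound the truncation. At each time, $\phi(K_q+u_q\cdot\kappa)=f(\eta)$ for a scalar standard normal $\eta$, with $\|f^{(i)}\|_\infty\le C^ii!$ for $i\ge1$. The Hermite coefficients of $f$ satisfy $\mathbb Ef^{(i)}(\eta)^2=\sum_{m\ge i}f_m^2\,m!/(m-i)!$. For $1\le i\le j/2$, this gives

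$$
\sum_{m>j}f_m^2\le(2C^2i^2/j)^i .
$$

Taking $i$ to be a small multiple of $\sqrt j$ yields $\|(1-\Pi_j)\phi_q^\circ\|_{L^2}^2\le Ce^{-\sqrt j/C}$. The error of the model is therefore at most $Cg^2(e^{-\sqrt j/C}+g^2)$. For large $d$ we can take $j\ge d^{1/\nu}/C$, and part (i) covers the remaining $d\ge2P$. ∎

### 2. Fixed disorder

We turn the Taylor scheme for control systems [11] into a latent model. Divide $[0,T]$ into $Q^k$ equal windows. The latent variables are a clock and, for each window, the integrals $S_w$ with $1\le|w|\le k$ over the part of that window that has elapsed. They obey $\dot S_{wa}=S_wh_a$ while the clock lies in the window, and they are constant otherwise. There are at most $2Q^{2k}$ variables.

The readout starts from $x=0$. For each window in turn, it applies the map

$$
x\mapsto\sum_{|w|\le k}S_w\,(L_w\mathrm{id})(x),
$$

and it finally returns $(\mathbb E\phi(x_p))_{p\le P}$.

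By (A1) and (A2) for the identity map, each window contributes an error of at most $(Ck)^{3k}(TQ^{-k})^{k+1}$. The exact flow amplifies errors by at most $e^{CT}$. For large $k$, induction keeps the approximate states within distance one of the true trajectory, so these bounds remain valid. The total error is at most

$$
Ce^{CT}Q^k(Ck)^{3k}(TQ^{-k})^{k+1}=Q^{-k^2}e^{O(k\log k)} .
$$

To make the latent vector field smooth, replace the window indicators by smooth $[0,1]$-valued functions of the clock that are close to them in $L^1$. This changes the latent variables, and hence the continuous readout, by an arbitrarily small amount, uniformly in $h$ and $t$.

Choosing $k=\lfloor\log(d/2)/(2\log Q)\rfloor$ gives

$$
\log\frac1{\varepsilon_d(g)}\ge\Big(\frac14-o(1)\Big)\frac{(\log d)^2}{\log Q},
$$

which completes the proof of Theorem 2. ∎
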